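# Near-Optimal Route and Start Time Planning under Moderate Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give approximation schemes and hardness results for choosing a route and a start time together, when edge travel times are independent random variables and the cost depends on the arrival time. Nikolova, Brand and Karger (2006) solved this problem for quadratic cost, and for quadratic+exponential cost with normal travel times. They left the case of Gamma travel times open. We allow any cost $Q(t)+\lambda e^{kt}$, $\lambda\ge0$, in which $Q$ is *moderate*: it is convex, vanishes only at the deadline, and satisfies $Q(y)\le KQ(x)$ whenever $|y|\le2|x|$, for a fixed constant $K$. For arbitrary distributions whose single-edge expectations are finite and efficiently computable, we find a simple path and a start time within a factor $1+\epsilon$ of optimal. The running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size, and is fully polynomial when $Q$ is a polynomial. This covers the open Gamma case, which we prove NP-hard. Unless $P=NP$, the cost $|t|^p$, for rational $p\ge1$, has a fully polynomial scheme exactly when $p$ is an even integer, and a convex cost that vanishes on a time window has no constant-factor approximation.

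**Keywords:** route planning under uncertainty, departure time, convex cost, approximation scheme, complexity.

## Introduction

This paper gives algorithms and complexity results for a traveler who must decide both which way to go and when to leave. Travel times on the roads are random, and there is a penalty for arriving before or after a deadline. The goal is to minimize the expected penalty over all routes and start times.

Under a quadratic penalty, the best route is the one of least variance. Other natural penalties, such as one price per minute early and a higher price per minute late, behave differently. The expected cost is not a sum over edges, and it depends on more than a few moments of the travel time.

Relative approximation raises further difficulties. The optimal cost is governed by the spread of the travel time, which may be exponentially smaller than its mean. Most of that cost may also come from very long and very unlikely delays. We therefore cannot simply round travel times to a grid or ignore rare events.

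### Related Work

Loui (1983) studied paths of least expected cost, using the separability of exponential costs and the dependence of polynomial costs on moments. Nikolova, Brand and Karger (2006) made the start time a decision variable. Their Theorem 1 reduces the joint problem to a deterministic shortest path in two cases: quadratic cost with general distributions, and quadratic+exponential cost with normal distributions. It also shows that subpath optimality fails for quadratic+exponential cost with Gamma distributions, a case they leave open. Their hardness results and pseudopolynomial algorithms concern a given start time.

The closest later work is on expected utility maximization, where there is no start time to choose. Li and Deshpande (2011) approximate the utility by a short sum of complex exponentials. They obtain additive error $\epsilon$ for a class of bounded utilities, and relative error $\epsilon$ for maximizing certain increasing utilities. Li and Yuan (2013) obtain additive guarantees by Poisson approximation. These results do not cover the minimization of an unbounded, non-monotone cost, and the exponents of their running times grow with $1/\epsilon$. Our use of Fourier series comes from Li and Deshpande.

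Another line of work treats objectives that depend on a constant number of additive criteria. It includes approximate Pareto sets (Papadimitriou & Yannakakis 2000) and a scheme for non-monotone objectives over non-simple paths with a hop constraint (Yang & Nikolova 2016). The quadratic+exponential special case of our algorithm is a bicriteria problem of a familiar kind. For a general convex cost, no such criteria are given. Our dynamic program also borrows an idea from approximate all-pairs shortest paths (Zwick 2002): under repeated squaring, rounding errors accumulate only logarithmically many times.

### Our results

Theorem 1 extends the joint optimization theorem of Nikolova, Brand and Karger, at the price of a factor $1+\epsilon$, to every moderate cost plus an exponential term. The algorithm is deterministic, and the exponent of the input size does not depend on $\epsilon$. For a convex polynomial of fixed degree that has its minimum at the deadline, plus an exponential, it is a fully polynomial approximation scheme (FPTAS). We know of no earlier approximation scheme for the joint problem with a non-polynomial cost, even for $|t|$.

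Three lower bounds accompany the algorithm.

- The open Gamma case is NP-hard (Theorem 2), so an exact polynomial algorithm would imply $P=NP$.
- Piecewise linear earliness and lateness costs have no FPTAS unless $P=NP$, and neither does $|t|^p$ when $p$ is not an even integer. Under the Exponential Time Hypothesis, the factor $2^{\mathrm{poly}(1/\epsilon)}$ is necessary, up to the degree of the polynomial (Theorem 3).
- Convexity alone is not enough. Unless $P=NP$, a time window cost cannot be approximated even within a nearly exponential factor (Theorem 4).

## Problem Statement & Preliminaries

We are given a directed graph on $n$ nodes, possibly with parallel edges, in which a destination $T$ is reachable from a source $S\ne T$. Edge $e$ has a travel time $Y_e$ with mean $\mu_e$, and these times are independent. We also allow a toll $c_e\ge0$, which can represent the value of time spent on the road. Edge quantities are extended to paths by summation, as in $Y_P$ and $c(P)$.

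The deadline is at time $0$, and arriving at time $t$ costs
$$C(t)=Q(t)+\lambda e^{kt},\qquad \lambda\ge0,\ k\ne0 .$$
We want to minimize $EC_P(t)=c(P)+E[C(t+Y_P)]$ over simple $ST$-paths $P$ and real start times $t$. Call the minimum $OPT$.

**Definition.** A function $Q$ is *$K$-moderate* if it is convex, $Q(0)=0<Q(x)$ for $x\ne0$, and $Q(y)\le KQ(x)$ whenever $|y|\le2|x|$.

Examples are $|t|^p$ for $p\ge1$, and $\alpha\max(-t,0)+\beta\max(t,0)$ with $K=2\max(\alpha/\beta,\beta/\alpha)$. Every nonzero convex polynomial with minimum $Q(0)=0$ is moderate, with $K$ depending only on its degree. Indeed, all norms on polynomials of a given degree are equivalent, so the maximum on $[-2|x|,2|x|]$ is at most a constant times the maximum between $0$ and $x$, which is $Q(x)$.

We fix $K$ and enlarge it so that $K=2^d$ for an integer $d\ge1$. The notations $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$.

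### Centering

Let $X_e=Y_e-\mu_e$ and $\Lambda_e=\ln E[e^{kX_e}]$, with $\Lambda_e=0$ if $\lambda=0$. We will work with walks, in which each traversal of an edge gets an independent copy of its travel time. In terms of the expected arrival time $\tau=t+\mu(W)$, the cost of a walk $W$ is
$$F(W,\tau)=c(W)+E[Q(\tau+X_W)]+\lambda e^{k\tau+\Lambda(W)}. \tag{1}$$
Deleting a cycle removes nonnegative tolls and an independent summand of mean zero. By Jensen's inequality, it does not increase $F(W,\tau)$. It is therefore enough to find a good walk.

### The input

Let $\ell$ be a size parameter that is at least the size of the graph. We make two assumptions.

1. The means are rational numbers of at most $\ell$ bits. Each of $\lambda$, $|k|$, $Q(1)$, $c_e$ and $E[Q(X_e)]$ is zero or lies in $[2^{-\ell},2^\ell]$, and $\Lambda_e\le2^\ell$.
2. These numbers, the values of $Q$, and the single-edge expectations used below can be computed to $b$ bits in time polynomial in $\ell$ and $b$. When $Q$ is a polynomial with given coefficients, the only such expectations are moments.

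For the example costs with rational parameters, these assumptions hold for all distributions given as finite lists of rational values and probabilities, with $\ell$ polynomial in the input length. For polynomial $Q$, they also hold for normal and Gamma distributions with rational parameters and finite $\Lambda_e$.

### Elementary bounds

Iterating the definition gives $Q(y)\le Ks^dQ(x)$ whenever $|y|\le s|x|$ and $s\ge1$. In particular,
$$Q(x_1+\dots+x_m)\lesssim m^d\max_iQ(x_i). \tag{2}$$
Suppose that the units of time and cost are chosen so that $Q(1)=1$. Convexity gives $Q(x)\ge x$ for $x\ge1$, and $|xQ'(x)|\le Q(2x)-Q(x)$. Since $Q'$ is monotone, we obtain, almost everywhere,
$$|x|\lesssim1+Q(x),\qquad Q(x)\lesssim1+|x|^d,\qquad |xQ'(x)|\lesssim Q(x),\qquad |Q'(x)|\lesssim1+Q(x). \tag{3}$$

## Calculating the Cost of a Single Path

Throughout this section $Q(1)=1$. We show that the cost of an inexpensive path is nearly determined by a few quantities that add or multiply along the path.

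### An Additive Measure of Spread

Define $\psi(x)=x^2$ for $|x|\le1$, and $\psi(x)=2|x|-2+Q(|x|)$ for $|x|>1$. This function is convex, and
$$\max\big(|x|,Q(|x|)\big)\le\psi(x)\le3Q(|x|)\qquad\text{for }|x|>1 .$$
The *spread* of an edge is $v_e=E[\psi(X_e)]$. The next lemma is a lower bound in the style of Rosenthal (1970), proved by the usual symmetrization method.

**Lemma 1.** *If $F(P,\tau)\le1$, then $|\tau|\lesssim1$ and $c(P)+v(P)\lesssim1$.*

*Proof:* Clearly $c(P)\le1$. Jensen's inequality gives $Q(\tau)\le1$, so $|\tau|\lesssim1$.

Let $\tilde X_e=X_e-X_e'$, where $X'_e$ is an independent copy of $X_e$. Since $\tilde X_P=(\tau+X_P)-(\tau+X'_P)$, inequality (2) gives $E[Q(\tilde X_P)]\lesssim1$. Put $\sigma^2=\sum_{e\in P}\tilde X_e^2$. Given the absolute values $|\tilde X_e|$, the signs are independent and fair. By the Paley–Zygmund inequality, $|\tilde X_P|\ge\sigma/2$ with conditional probability at least $3/16$. Hence $E[Q(\sigma)]\lesssim1$.

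Let $U=\sum_e\min(\tilde X_e^2,1)$ and $m=E[U]$. The variance of $U$ is at most $m$. If $m\ge8$, Chebyshev's inequality shows that $\sigma^2\ge U\ge m/2$ with probability at least $1/2$, and so $Q(\sqrt{m/2})\lesssim1$. In either case $m\lesssim1$.

Let $I_e$ indicate the event $|\tilde X_e|>1$, and let $N_{-e}=\sum_{f\ne e}I_f$. A maximum is at least an average, so
$$Q(\sigma)\ge\sum_e\frac{I_e\,Q(|\tilde X_e|)}{1+N_{-e}} .$$
Here $N_{-e}$ is independent of $\tilde X_e$, and $E[1/(1+N_{-e})]\ge1/(1+m)$. Therefore $\sum_eE[I_eQ(|\tilde X_e|)]\lesssim1$. Together with $m\lesssim1$, this gives $\sum_eE[\psi(\tilde X_e)]\lesssim1$. Finally, $v_e\le E[\psi(\tilde X_e)]$ by Jensen's inequality. □

### Polynomial Cost

Suppose that $Q(x)=\sum_{i=2}^Da_ix^i$ with $a_D\ne0$. By (3), $D\le d$. Cumulants add along a walk, but they must be scaled with care, because some coefficients may be tiny. For $2\le j\le D$, let
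$$\beta_j=\max_{j\le i\le D}|a_i|^{j/i},\qquad z_j(e)=\beta_j\,\kappa_j(X_e),$$
where $\kappa_j$ is the $j$th cumulant.

**Lemma 2.** *We have $|z_j(e)|\lesssim v_e$. Moreover, $E[Q(\tau+X_W)]$ is a polynomial in $\tau,z_2(W),\dots,z_D(W)$ whose degree and coefficients are $O(1)$ and do not depend on $W$.*

*Proof:* Equivalence of norms gives $|a_i||x|^i\lesssim\max_{|y|\le|x|}Q(y)\lesssim Q(x)$. Taking $x=1$ shows that $|a_i|\lesssim1$ and $\beta_j\lesssim1$. Thus $\beta_j|x|^j\lesssim x^2$ for $|x|\le1$. For $|x|>1$,
$$\beta_j|x|^j=\max_{i\ge j}(|a_i||x|^i)^{j/i}\lesssim\psi(x).$$
Since $|\kappa_j(X_e)|\lesssim E|X_e|^j$, the first claim follows.

The moment $E[(\tau+X_W)^i]$ is the sum, over partitions of $\{1,\dots,i\}$, of a product with one factor for each block. The factor is $\tau$ for a singleton, and $z_j(W)/\beta_j$ for a block of size $j\ge2$. Split $|a_i|$ among the blocks, giving $|a_i|^{j/i}$ to a block of size $j$. This share is $O(1)$ when $j=1$, and at most $\beta_j$ otherwise. Hence every coefficient is $O(1)$. □

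### General Moderate Cost

For a general cost we treat the tail and the center separately. Let $1/\delta$ be a positive integer, let $R=\delta^{-d-2}$, and define
$$h(x)=Q(x)\min\big(1,\max(0,|x|/R-1)\big),\qquad \bar h_e=E[h(X_e)] .$$
Thus $h=0$ on $[-R,R]$ and $h=Q$ outside $[-2R,2R]$. A very large deviation is almost always caused by one edge, and this makes the tail cost nearly additive.

**Lemma 3.** *If $v(W)\lesssim1$ and $|\tau|\lesssim1$, then $E[Q(X_W)]\lesssim1$ and*
$$\big|E[h(\tau+X_W)]-\bar h(W)\big|\lesssim\delta .$$

*Proof:* The index $e$ runs over the traversals in $W$. For a threshold $r\ge1$, let $I_e$ indicate the event $|X_e|>r$. Put
$$N=\sum_eI_e,\qquad Z=\sum_eI_eX_e,\qquad A=X_W-Z .$$
A subscript $-e$ means that traversal $e$ is omitted.

The terms $A_e=(1-I_e)X_e$ satisfy $|A_e|\le r$, $|E[A_e]|=|E[I_eX_e]|\le v_e$ and $E[A_e^2]\le rv_e$. From $e^u\le1+u+u^2$ on $[-1,1]$, we get $E[e^{\pm A/r}]\le e^{2v(W)}$. Also $E[I_e]\le v_e/r$, so $E[b^N]\le e^{(b-1)v(W)/r}$ for $b\ge1$. Consequently
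$$E|A|^j\lesssim r^j\quad(j\le d+1),\qquad E[K^{2N}]\lesssim1,\qquad E[K^N]-1\lesssim1/r .$$
The same bounds hold for $A_{-e}$ and $N_{-e}$.

By (2) and the inequality $(1+N_{-e})^d\le K^{N_{-e}}$,
$$Q(Z)\lesssim\sum_eI_e\,Q(X_e)\,K^{N_{-e}} . \tag{4}$$
We have $E[I_eQ(X_e)]\lesssim v_e$, and $A=A_{-e}$ whenever $I_e=1$. Independence and the Cauchy–Schwarz inequality now give
$$E[Q(Z)]\lesssim1,\qquad E[|A|\,Q(Z)]\lesssim r .$$
Taking $r=1$ and using (2) and (3) proves the first claim.

For the second claim take $r=1/\delta$. By (3), $|h'|\lesssim Q/R$ almost everywhere. By (2), it follows that $|h(x+y)-h(x)|\lesssim|y|(Q(x)+Q(y))/R$. With $x=Z$ and $y=\tau+A$, this gives
$$E|h(\tau+X_W)-h(Z)|\lesssim\frac{r+r^{d+1}}R\lesssim\delta .$$

It remains to compare $h(Z)$ with $\sum_eh(X_e)$. Since $r\le R$, the two agree when $N\le1$. When $N\ge2$, each is at most a constant times the right side of (4). In that case every nonzero term of (4) has $N_{-e}\ge1$, so $K^{N_{-e}}\le2(K^{N_{-e}}-1)$. Therefore
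$$E\Big|h(Z)-\sum_eh(X_e)\Big|\lesssim\sum_ev_e\,\big(E[K^{N_{-e}}]-1\big)\lesssim\delta .\qquad\square$$

The center is described by the characteristic function $\phi_W(u)=E[e^{iuX_W}]$, which multiplies along a walk.

**Lemma 4.** *Let $D=R^{4d+4}$, $L=2R^{d+1}$ and $u_j=\pi j/L$. There are coefficients $|\gamma_j|\lesssim R^d$, depending only on $Q$ and $\delta$, such that whenever $v(W)\lesssim1$ and $|\tau|\lesssim1$,*
$$\Big|E[Q(\tau+X_W)]-\bar h(W)-\sum_{|j|\le D}\gamma_j\,e^{iu_j\tau}\phi_W(u_j)\Big|\lesssim\delta .$$

*Proof:* The function $g=Q-h$ vanishes outside $[-2R,2R]$, and $|g|,|g'|\lesssim R^d$. Let $\bar g$ be the $2L$-periodic function that agrees with $g$ on $[-L,L]$, and let $\gamma_j$ be its Fourier coefficients.

By Lemma 3 and (3), $E|\tau+X_W|\lesssim1$. By Markov's inequality, replacing $g$ with $\bar g$ changes $E[g(\tau+X_W)]$ by $O(R^d/L)=O(\delta)$.

Parseval's identity for $\bar g'$ gives $\sum_ju_j^2|\gamma_j|^2\lesssim R^{2d}$. By the Cauchy–Schwarz inequality,
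$$\sum_{|j|>D}|\gamma_j|\lesssim R^dL/\sqrt D\lesssim\delta .$$
So the truncated series approximates $\bar g$ uniformly to within $O(\delta)$. Take expectations and add the estimate of Lemma 3. □

## Optimal Routing and Optimal Start Time

We now optimize over paths and start times together. The plan is to compute a short list of walks that nearly reproduces, for every inexpensive path, the quantities of the previous section.

**Theorem 1.** *Fix $K$. Let $C(t)=Q(t)+\lambda e^{kt}$ with $Q$ $K$-moderate, and let the travel times be independent and satisfy the input assumptions. For every $\epsilon\in(0,1)$, a simple path $P$ and a start time $t$ with $EC_P(t)\le(1+\epsilon)OPT$ can be found deterministically*

*(i) in time $2^{(1/\epsilon)^{O(1)}}\ell^{O(1)}$ in general;*

*(ii) in time $(\ell/\epsilon)^{O(1)}$ if $Q$ is a polynomial.*

*The constants do not depend on $\lambda$, $k$ or the distributions, beyond the input assumptions.*

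### A Short List of Walks

Give each edge a *signature* $s(e)\in\mathbb C^m$. Each coordinate is of one of two kinds. An additive coordinate is summed along a walk. A multiplicative coordinate has modulus at most $1$ and is multiplied along a walk. Let $s_0$ be the signature of the empty walk. In the maximum norm, concatenation satisfies
$$\|s(W_1W_2)-s(W_1'W_2')\|\le\|s(W_1)-s(W_1')\|+\|s(W_2)-s(W_2')\| . \tag{5}$$

**Lemma 5.** *Suppose that one additive coordinate is a real weight $w_e\ge1/n$, and that $\|s(e)-s_0\|\le Hw_e$ for all $e$, where $H\ge1$. Let $B\ge1$ be a constant and let $\eta\in(0,1]$. With $\ell^{O(1)}(2H\ln(2n)/\eta)^{O(m)}$ operations, we can list $ST$-walks, each of weight at most $2B$ and with fewer than $2n$ edges, with the following property. For every simple $ST$-path $P$ with $w(P)\le B$, some listed walk $W$ satisfies*
$$\|s(W)-s(P)\|\le\eta\,w(P),\qquad\Lambda(W)\le\Lambda(P).$$

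*Proof:* Let $J=\lceil\log_2n\rceil$ and $\theta=\eta/(2J+2)$. The *cell* of a nonempty walk $W$ consists of $a=\lfloor\log_2w(W)\rfloor$, together with the real and imaginary parts of $s(W)-s_0$ rounded down to multiples of $\theta2^{a-1}$. Any walk in the same cell as $W$ has a signature within $\theta\,w(W)$ of $s(W)$. By (5), $\|s(W)-s_0\|\le Hw(W)$. So the walks of weight at most $2B$ occupy at most $O(\log n)\cdot O(H/\theta)^{2m}$ cells.

To *prune* a set of walks, discard those of weight above $2B$, and keep one walk of least $\Lambda$ in each cell. For nodes $x,y$, let $\mathcal L_0(x,y)$ be the pruned set of edges from $x$ to $y$. Obtain $\mathcal L_{i+1}(x,y)$ by pruning
$$\mathcal L_i(x,y)\ \cup\ \bigcup_z\{W_1W_2:\ W_1\in\mathcal L_i(x,z),\ W_2\in\mathcal L_i(z,y)\}.$$
We output $\mathcal L_J(S,T)$. Its walks have at most $2^J<2n$ edges, and the operation count follows from the number of cells.

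We claim that every nonempty $xy$-path $P$ with at most $2^i$ edges and $w(P)\le B$ has a representative $W\in\mathcal L_i(x,y)$ with
$$\Lambda(W)\le\Lambda(P),\qquad\|s(W)-s(P)\|\le2(i+1)\theta\,w(P).$$
This is clear for $i=0$. To pass from $i<J$ to $i+1$, split $P$ into at most two paths of at most $2^i$ edges each, and concatenate their representatives to get $W'$. Then $\Lambda(W')\le\Lambda(P)$. By (5) and the additivity of $w$,
$$\|s(W')-s(P)\|\le2(i+1)\theta\,w(P)\le w(P).$$
Weight is a coordinate, so $w(W')\le2w(P)\le2B$. Pruning replaces $W'$ with a walk whose $\Lambda$ is no larger and whose signature differs by at most $2\theta\,w(P)$. This proves the claim, and $i=J$ gives the lemma. □

The lemma incurs no error in $\Lambda$. This is why the exponential term may be arbitrarily steep.

### The Algorithm

*Proof of Theorem 1:* We proceed in five steps.

**Choosing the units.** We first bound $OPT$. Any path with $\tau=-\Lambda(P)/k$ costs $2^{O(\ell)}$, by (1) and (2). If $\lambda>0$, Jensen's inequality gives
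$$F(P,\tau)\ge Q(\tau)+\lambda e^{k\tau}\ge\min\big(\lambda/e,\,Q(1/k),\,Q(-1/k)\big)\ge2^{-O(\ell)} .$$
If $\lambda=0$, then $Q(\tau)\le E[Q(\tau+X_e)]\le E[Q(\tau+X_P)]$ for each $e\in P$. By (2), $c_e+E[Q(X_e)]\lesssim F(P,\tau)$. So either some path uses only deterministic edges without tolls, and a graph search finds a solution of cost zero, or $OPT\ge2^{-O(\ell)}$.

For each integer $i$ with $|i|=O(\ell)$, we make one run of the procedure below. It measures time in units of $2^i$ and cost in units of $Q(2^i)$, so that $Q(1)=1$. Consecutive cost units differ by a factor between $2$ and $K$. Hence some run, which we call the *right run*, has $1/K\le OPT\le1$.

**The signatures.** Let $\delta$ be a small constant multiple of $\epsilon$, with $1/\delta$ an integer. In case (i), put $w_e=1/n+c_e+v_e$ and
$$s(e)=\big(w_e,\ c_e+\bar h_e,\ \phi_e(u_1),\dots,\phi_e(u_D)\big),$$
where the last $D$ coordinates are multiplicative. We have $\bar h_e\lesssim v_e$. Since $E[X_e]=0$,
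$$|\phi_e(u)-1|\le E\big[\min(u^2X_e^2/2,\ 2|uX_e|)\big]\le(u^2+2|u|)\,v_e .$$
Thus Lemma 5 applies with $m$ and $H$ at most $\delta^{-O(1)}$.

In case (ii), put $w_e=1/n+c_e+\sum_j|z_j(e)|$ and $s(e)=(w_e,c_e,z_2(e),\dots,z_D(e))$. All coordinates are additive, $m=O(1)$ and $H=1$.

By Lemmas 1 and 2, in both cases there is a constant $B\ge1$ such that $F(P,\tau)\le1$ implies $w(P)\le B$ and $|\tau|\le B$.

Define $\hat F(W,\tau)$ by replacing the middle term of (1) with the expression from Lemma 4 in case (i), or from Lemma 2 in case (ii). In case (i), note that $\phi_W(-u)$ is the conjugate of $\phi_W(u)$. So $\hat F$ can be computed from $s(W)$, $\Lambda(W)$ and $\tau$. On the range $w(W)\le2B$, $|\tau|\le2B$, it has two properties:

(a) $|\hat F-F|\le b\delta$ for a constant $b$.

(b) Changing $s(W)$ by at most $\eta B$ changes $\hat F$ by $O(\delta)$. Here we take $\eta=\delta/(DR^d)$ in case (i), and $\eta=\delta$ in case (ii).

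**Selecting the answer.** In each run, compute the list of Lemma 5. For every listed walk $W$ and every multiple $\tau$ of $\delta$ in $[-2B,2B]$, record the number $\hat F(W,\tau)+b\delta$, converted to the original units. By (a), it is an upper bound on the true cost. Take the pair with the smallest recorded bound over all runs. Delete cycles from $W$ to get a simple path $P$, and return $P$ with start time $\tau-\mu(P)$, again in the original units.

To analyze this choice, consider an optimal pair $(P^*,\tau^*)$ in the right run. Round $\tau^*$ to an adjacent multiple $\tau$ of $\delta$, in the direction that makes $k\tau\le k\tau^*$. The exponential term does not increase. By (2) and (3), the middle term of (1) changes by at most $O(\delta)(1+E[Q(\tau^*+X_{P^*})])=O(\delta)$. If $W$ is the listed representative of $P^*$, then
$$\hat F(W,\tau)\le\hat F(P^*,\tau)+O(\delta)\le F(P^*,\tau)+O(\delta)\le OPT+O(\delta).$$
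Since $OPT\ge1/K$ in this run, the smallest recorded bound is at most $(1+O(\delta))OPT\le(1+\epsilon)OPT$.

**Precision.** Exact real arithmetic is unnecessary. Replace $w_e$ with a rational upper bound within $1/n$, and increase $B$ by one. Approximate the other edge coordinates to within $\eta/n$, keeping the multiplicative ones in the unit disk. Approximate $\Lambda_e$ to within $\delta/n$. The hypothesis of Lemma 5 still holds with $H+1$ in place of $H$, and we run its procedure exactly on these rational numbers.

On walks with fewer than $2n$ edges, the coordinates used in $\hat F$ move by $O(\eta)$, and the exponential term moves by a factor $1+O(\delta)$. We may ignore pairs whose exponential term exceeds $2$. In case (i), Riemann sums on $\delta^{-O(1)}$ points give each $\gamma_j$ to within $\delta/D$. All these errors total $O(\delta)$ and are absorbed in $b$.

**Running time.** In case (ii), Lemma 5 takes time polynomial in $\ell$ and $1/\epsilon$. In case (i), apply the inequality $(\ln2n)^a\le2n\,a^a$ with $a=O(m)$. It bounds the time per run by $2^{(1/\epsilon)^{O(1)}}\ell^{O(1)}$. There are $O(\ell)$ runs. □

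## Complexity of the Joint Problem

This section shows how far Theorem 1 can be improved. All the reductions have zero tolls. They use a chain of stages with parallel edges in each stage, as in the given-start-time reduction of Nikolova, Brand and Karger (2006). Their reduction encodes a problem in the means. A free start time cancels the means, so ours must use the shapes of the distributions.

### Gamma Travel Times

**Theorem 2.** *For $C(t)=t^2+e^t$ and Gamma travel times with rational parameters, finding the path of an optimal pair is NP-hard, even if all width parameters are $1/2$ or $1/4$.*

The proof is a reduction from Partition and is given in the appendix. Together with Theorem 1(ii), it settles the open case: the problem is NP-hard and has an FPTAS.

### Costs That Are Not Polynomials

The Exponential Time Hypothesis (ETH) says that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Max-Cut is NP-hard, and under ETH it has no $2^{o(M)}$ algorithm on multigraphs with $M$ edges. The latter follows from sparsification (Impagliazzo, Paturi & Zane 2001) and the standard linear-size reduction from 3-SAT.

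**Theorem 3.** *Fix a cost $C(t)=|t|^p$, where $p\ge1$ is rational and not an even integer, or $C(t)=\alpha\max(-t,0)+\beta\max(t,0)$, where $\alpha,\beta>0$ are rational. Even for polynomially bounded integer travel times, there is no FPTAS unless $P=NP$. Under ETH, there is a constant $c>0$ such that no approximation scheme runs in time $2^{o(\epsilon^{-1/c})}\ell^{O(1)}$.*

*Proof:* Consider $|t|^p$ first. In this proof, constants may depend on $p$.

We use a standard pair of distributions with matching moments. Fix an odd integer $r\ge4p+7$. For $\sigma=\pm1$, let $D^\sigma$ take the value $2j-r$ with probability
$$2^{-r}\binom rj\big(1+\sigma(-1)^j\big),\qquad j=0,\dots,r .$$
The difference $E|x+D^+|^p-E|x+D^-|^p$ is a constant multiple of an $r$th finite difference of $|\cdot|^p$. For $M\ge4r$ and $|x|\ge M-r$, it is therefore bounded in terms of the $r$th derivative:
$$\big|E|x+D^+|^p-E|x+D^-|^p\big|=O(M^{p-r}). \tag{6}$$

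For independent copies, we have
$$E|D_1^\sigma-D_2^{\sigma'}|^p=\gamma_0+\sigma\sigma'\gamma,\qquad\gamma=2^{p+1-2r}\sum_{i=1}^r(-1)^i\binom{2r}{r+i}i^p , \tag{7}$$
where $\gamma_0$ does not depend on the signs. The terms linear in $\sigma$ or $\sigma'$ cancel under the reflection $j\mapsto r-j$ of both variables, because $r$ is odd. The formula for $\gamma$ is Vandermonde's identity.

We claim that $\gamma\ne0$. As a function of $p$, the sum in (7) is a nontrivial combination of $r$ distinct exponentials. By Rolle's theorem it has at most $r-1$ real zeros. It vanishes at $p=2,4,\dots,2r-2$, since a difference of order $2r$ annihilates polynomials of lower degree. So it has no other zeros.

Now take a Max-Cut instance with $N$ nodes and edges numbered $f=1,\dots,M$. We may assume that $M$ is large and that there are no loops or isolated nodes, so $N\le2M$. Let $q=M^{-\lceil3p\rceil-4}$. For each edge $f=\{i,j\}$, choose signs $\sigma_{if},\sigma_{jf}$ whose product is the sign of $\gamma$.

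The network has one stage for each node $i$, with two parallel edges labeled $y_i=\pm1$. The chosen edge has travel time $M(M+1)+X_i$, where $X_i$ is defined as follows. Each $f$ incident to $i$ *fires at $i$* with probability $q$, and these events are disjoint. If $f$ fires, then
$$X_i=\xi_i\big(fM+D^{\sigma_{if}y_i}\big),$$
where $\xi_i$ is an independent fair sign. If nothing fires, then $X_i=0$.

The sum $X_P$ is symmetric, so $\tau=0$ is optimal and the path costs $E|X_P|^p$. Condition on the firings and on the signs $\xi_i$. Their joint distribution does not depend on $y$. Outcomes with no firing cost nothing, and the others are of three kinds.

1. *There are exactly two firings, of the same $f=\{i,j\}$, with opposite signs.* For each $f$ this has probability $(q^2/2)(1-O(Mq))$. By (7), the conditional cost is $\gamma_0+|\gamma|y_iy_j$.
2. *There are one or two firings, not of the first kind.* Then $X_P$ is a nonzero multiple of $M$ plus one or two terms $\pm D^{\pm}$. By (6), the conditional cost varies with $y$ by $O(M^{p-r})$. The total probability is at most $2Mq$, so the total variation in cost is $O(qM^{1+p-r})=O(q^2/M)$.
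3. *There are at least three firings.* This has probability at most $(2Mq)^3$. Since $|X_P|=O(M^3)$, the contribution is $O(q^3M^{3+3p})=O(q^2/M)$.

Let $\mathrm{cut}(y)$ be the number of edges cut by $y$. Using $\sum_{\{i,j\}}y_iy_j=M-2\,\mathrm{cut}(y)$, we obtain
$$E|X_P|^p=\mathrm{const}-|\gamma|\,q^2\,\mathrm{cut}(y)+O(q^2/M).$$
Every path costs $O(M^{3p})$. Put $c=3\lceil3p\rceil+9$ and $\epsilon=M^{-c}$. Then $\epsilon\,OPT=O(q^2/M)$, so a $(1+\epsilon)$-approximation gives a maximum cut. Both claims follow.

For the piecewise linear cost, use the construction with $p=1$. For large $M$, the atom of $X_P$ at zero has mass at least $1-2Mq>\max(\alpha,\beta)/(\alpha+\beta)$. The one-sided derivatives in $\tau$ then show that $\tau=0$ is optimal. By symmetry the cost is $\frac{\alpha+\beta}2E|X_P|$, and the same argument applies. □

Theorems 1 and 3 give a dichotomy.

**Corollary 1.** *Suppose that $P\ne NP$, and fix a rational $p\ge1$. For finite rational distributions, the joint problem with cost $|t|^p$ has an FPTAS if and only if $p$ is an even integer. For every other such $p$, it has the scheme of Theorem 1(i).*

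### Costs That Are Not Moderate

When a whole interval of arrival times is free, the cost can be decided by extremely rare pairs of delays.

**Theorem 4.** *Let $C(t)=\max(-t,0,t-1)$ and fix $\theta\in(0,1)$. Unless $P=NP$, no polynomial algorithm approximates the joint problem within a factor $2^{\ell^{1-\theta}}$, where $\ell$ is the input length. This holds even for two-point distributions.*

*Proof:* Take a 3-SAT formula with $N$ variables and $M$ clauses. Let $\eta=1/(4N)$, $b=3N+1$ and $q=2^{-(N+M)^a}$, for a large constant $a$. The network has a stage for each clause and an edge for each of its literals. Travel times are zero unless a delay occurs:

- an edge for $x_i$ has delay $\frac12+i\eta$ with probability $q^{b+i}$;
- an edge for $\neg x_i$ has delay $\frac12-(i-\frac12)\eta$ with probability $q^{b-i}$.

Call a path *consistent* if it contains no pair of opposite literals. A consistent path exists exactly when the formula is satisfiable.

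Start a consistent path at time $0$. One delay cannot make it late. Two delays exceed $1$ only if both literals are positive, or if they are $x_i$ and $\neg x_j$ with $i\ge j$. In the second case consistency gives $i>j$. So any given pair of this kind occurs with probability at most $q^{2b+1}$. Any given triple occurs with probability at most $q^{3(b-N)}=q^{2b+1}$. The penalty never exceeds $M$, so the path costs at most $2M^4q^{2b+1}$.

Now suppose that a path contains $x_i$ and $\neg x_i$. Its travel time is $0$ with probability at least $1/2$, and is $1+\eta/2$ with probability at least $q^{2b}/2$. For every $t$, we have $C(t)+C(t+1+\eta/2)\ge\eta/2$. So the path costs at least $q^{2b}\eta/4$ at every start time.

The ratio of the two bounds is $1/(32NM^4q)$. The input length is $O((N+M)^{a+2})$, so the ratio exceeds $2^{\ell^{1-\theta}}$ when $a$ is large enough. An approximation within that factor must therefore return a consistent path whenever one exists. □

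## Discussion

For independent travel times, a route and a start time can be planned to within any fixed relative error under every moderate cost, with or without an exponential term. The scheme is fully polynomial when the moderate part is a polynomial. Unless $P=NP$, this cannot be extended to piecewise linear costs or to the other powers of $|t|$.

The constants in Theorem 1(i) are large, and we do not claim that the scheme is practical. The best exponent of $1/\epsilon$ in its running time remains open. Moderation also bounds the ratio between the penalties for equal earliness and lateness, apart from the exponential term. It would be interesting to handle costs of polynomial growth for which that ratio is unbounded, such as linear earliness with quadratic lateness. Correlated travel times are another natural direction.

## Appendix

*Proof of Theorem 2:* By (1), the cost of a path at its best start time is $\mathrm{Var}(Y_P)+g(\Lambda(P))$, where
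$$g(\Lambda)=\min_\tau\big(\tau^2+e^{\tau+\Lambda}\big).$$
The minimum is attained at $\tau=-y/2$, where $y>0$ solves $\ln y+y/2=\Lambda$. Hence $g'=y>0$ and $g''=(1/y+1/2)^{-1}>0$.

A Gamma edge with shape $a$ and width $b<1$ has variance $ab^2$ and $\Lambda_e=ab^2\omega(b)$, where
$$\omega(b)=\frac{-\ln(1-b)-b}{b^2}=\frac12+\frac b3+\frac{b^2}4+\cdots .$$
Let $\omega_1=\omega(1/2)$ and $\omega_2=\omega(1/4)$, so that $\omega_1>\omega_2>0$.

The NP-complete Partition problem gives positive integers $x_1,\dots,x_m$ with sum $X$, and asks for a subset with sum $X/2$. We build a chain of $m$ stages, using a rational parameter $\nu>0$ chosen below. In stage $i$, the top edge has width $1/2$ and variance $\nu x_i/X$. The bottom edge has width $1/4$ and variance $x_i/X$. Both shape parameters are rational.

Suppose that a path takes the top edges in a set $I$ of stages, and let $z=\sum_{i\in I}x_i/X$. Its cost is
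$$f_\nu(z)=\nu z+1-z+g(\omega_2+\Delta z),\qquad\Delta=\nu\omega_1-\omega_2 .$$
We choose $\nu$ so that $f_\nu$ is minimized very close to $z=1/2$. Let
$$J(\nu)=f_\nu'(1/2)=\nu-1+\Delta\,g'(\omega_2+\Delta/2).$$
On the interval $[\omega_2/\omega_1,1]$, the function $J$ is smooth and has derivative at least $1$. It is negative at the left end and positive at the right end. So it has a unique root $\nu^*$, which lies in the interior and is an absolute constant.

In a fixed neighborhood of $\nu^*$, the number $\Delta$ is bounded away from zero. For $\nu$ in that neighborhood, $f_\nu''=\Delta^2g''\ge\kappa$ on $[0,1]$, for an absolute constant $\kappa>0$. Bisection finds in polynomial time a rational $\nu$ in this neighborhood with $|J(\nu)|<\kappa/(4X)$.

Every attainable $z\ne1/2$ satisfies $|z-1/2|\ge1/(2X)$. For such $z$, Taylor's theorem gives
$$f_\nu(z)-f_\nu(1/2)\ge|z-1/2|\Big(\frac\kappa2\,|z-1/2|-|J(\nu)|\Big)>0 .$$
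Thus, if a partition exists, every optimal path describes one. Finding an optimal path therefore decides Partition. □
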